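# A Short Proof of the Lipschitz Estimate for the Nearest Points under the Supporting Condition

Claude

*Autonomous unpublished manuscript*

Balashov and Biglov proved a Lipschitz estimate at a point for the metric projection onto a convex compact set in $\mathbb{R}^n$. It assumes that the set has a supporting ball of radius $R$ at the corresponding nearest point and that both projected points lie at distance at least $r>0$ from the set. We give a short proof of this estimate, with the same assumptions and conclusion, by moving both points along their normals to the distance $r$. We also give direct proofs of their converse theorem and of their estimate for the farthest points. In the latter, where $r$ bounds the antidistance from below, the constant $\frac{2R}{r-2R}$ for $r>2R$ is replaced by $\frac{2R}{r-R}$ for $r>R$.

*Keywords:* Supporting condition, metric projection, farthest point, strongly convex set.

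*2010 Mathematics Subject Classification:* Primary: 52A20, 49J53; secondary: 47H09.

## 1. Introduction and main notations

Let $(p,q)$ be the inner product in $\mathbb{R}^n$, $\|p\|$ the Euclidean norm, and $\mathcal{B}_R(z)$ the closed ball of radius $R$ centered at $z$. Throughout, $\mathcal{M}\subset\mathbb{R}^n$ is a nonempty convex compact set. A maximizer of $(p,\cdot)$ over $\mathcal{M}$ is called a *supporting element* for the unit vector $p$. When it is unique, we denote it by $\mathcal{M}(p)$.

The *distance* and the *antidistance* from a point $x$ to $\mathcal{M}$ are
$$\varrho_{\mathcal M}(x)=\min_{y\in\mathcal M}\|x-y\|,\qquad f_{\mathcal M}(x)=\max_{y\in\mathcal M}\|x-y\|.$$
The minimum is attained at one point $P_{\mathcal M}x$, the *metric projection* of $x$. The maximum is attained on the set $F_{\mathcal M}x$ of *farthest points*. We use the textbook characterization of the projection [8, Theorem 3.16]: for $a\in\mathcal M$,
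$$a=P_{\mathcal M}x\iff (x-a,\,y-a)\le 0\quad\text{for all }y\in\mathcal M. \tag{1}$$
A farthest point $a\in F_{\mathcal M}x$ with $a\ne x$ is a supporting element for $p=(a-x)/\|a-x\|$, because $(p,y-x)\le\|y-x\|\le(p,a-x)$ for all $y\in\mathcal M$.

An intersection of closed balls of radius $R$ is called *$R$-strongly convex*; see the survey [9]. Balashov and Golubev [7] showed that the projection onto such a set is Lipschitz with constant $\frac{R}{R+r}$ on the region $\varrho_{\mathcal M}\ge r>0$. The corresponding result for the farthest points is in [1]. If one of the two points being compared is fixed, a single ball is enough.

**Definition 1.1.** ([2]) Let $\|p_0\|=1$ and $R>0$. The set $\mathcal M$ satisfies the *supporting condition*, written $\mathcal M\in sc(p_0,R)$, if it has a unique supporting element $a_0=\mathcal M(p_0)$ and $\mathcal M\subset\mathcal B_R(a_0-Rp_0)$.

Squaring the inequality $\|y-a_0+Rp_0\|\le R$ turns this inclusion into
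$$(p_0,\,a_0-y)\ge\frac{\|a_0-y\|^2}{2R}\quad\text{for all }y\in\mathcal M. \tag{2}$$
In particular, for a point $a_0\in\mathcal M$ the inclusion alone implies that $a_0$ is the unique supporting element for $p_0$.

Balashov and Biglov [6] proved three theorems on the nearest and the farthest points under this condition. The main one is Theorem 2.1 below; we keep their numbering. Their proof, the only one of this inequality that we know, starts from the Lipschitz property of supporting elements established in [5]. They square that inequality and rewrite it through the mutual distances of four points. They then estimate two of these distances by the law of cosines in three triangles and collect the terms.

Our proof needs neither the property from [5] nor the triangles. We move the two points along their normals to the same distance $r$ from $\mathcal M$. Convexity alone shows that this lowers their squared distance by at least the square of the difference of their distances to $\mathcal M$. For the new points the theorem is one application of the Cauchy–Schwarz inequality.

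Both ingredients are classical, and our contribution is this reduction. The first is the usual argument for the firm nonexpansiveness of a projection [8, Chapter 4], applied here to the parallel body $\mathcal M+\mathcal B_r(0)$. The second is the device of adding two inequalities for normals. It is used together with (2) for supporting elements in [6, Section 1], and for projections onto proximally smooth sets in [10, Lemma 2.20].

Related Lipschitz estimates under the supporting condition appear in [3, 5] for the nearest points and in [4] for the farthest points. We have not had access to the full texts of these three papers. In particular, we claim no priority over [4] for the constant in Theorem 2.3. The algorithmic applications in [6] are not considered here.

## 2. The nearest and the farthest points

**Theorem 2.1.** ([6, Theorem 2.1]) *Let $\mathcal M\subset\mathbb R^n$ be a convex compact set with $\mathcal M\in sc(p_0,R)$, and let $\varrho_0\ge r>0$. Put $a_0=\mathcal M(p_0)$ and $x_0=a_0+\varrho_0p_0$, so that $a_0=P_{\mathcal M}x_0$. If $x\in\mathbb R^n$, $\varrho=\varrho_{\mathcal M}(x)\ge r$ and $a=P_{\mathcal M}x$, then*
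$$\|a_0-a\|\le\frac{2R}{2R+r}\sqrt{\|x_0-x\|^2-(\varrho_0-\varrho)^2}. \tag{3}$$

**Proof.** Put $u=a_0-a$ and $p=(x-a)/\varrho$. By (2) and (1),
$$(u,p_0)\ge\frac{\|u\|^2}{2R},\qquad (u,p)\le0. \tag{4}$$
Split $x_0-x=w+v$, where
$$w=u+r(p_0-p),\qquad v=(\varrho_0-r)p_0-(\varrho-r)p.$$
Since $p_0$ and $p$ are unit vectors, (4) gives $(w,p_0)\ge0\ge(w,p)$, and hence $(w,v)\ge0$. Also $\|v\|\ge|\varrho_0-\varrho|$ by the triangle inequality. Therefore
$$\|x_0-x\|^2\ge\|w\|^2+(\varrho_0-\varrho)^2. \tag{5}$$
Again by (4),
$$\|w\|\,\|u\|\ge(w,u)\ge\Big(1+\frac r{2R}\Big)\|u\|^2. \tag{6}$$
Thus $\|u\|\le\frac{2R}{2R+r}\|w\|$, and (5) gives (3). $\square$

The vector $w$ is the difference of the points $a_0+rp_0$ and $a+rp$, which are the projections of $x_0$ and $x$ onto $\mathcal M+\mathcal B_r(0)$. Inequality (5) uses only the signs in (4). So the term $(\varrho_0-\varrho)^2$ comes from convexity, and the radius $R$ enters only through (6).

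The proof does not use finite dimension or compactness, so it applies to closed convex sets in a real Hilbert space. If the supporting condition with radius $R$ also holds for the vector $p$, as it does for an $R$-strongly convex set, then $(u,p)\le-\|u\|^2/(2R)$. The factor in (6) becomes $1+r/R$, and we obtain (3) with the constant $\frac R{R+r}$ of [7].

Next we prove the converse theorem. In [6] it is deduced from a result of [5] that recovers the supporting ball from the Lipschitz property of supporting elements. Instead, we test the hypothesis at a single point.

**Theorem 2.2.** ([6, Theorem 2.2]) *Let $\mathcal M\subset\mathbb R^n$ be a convex compact set, $\varrho_{\mathcal M}(x_0)=r>0$, $a_0=P_{\mathcal M}x_0$ and $\lambda\in(0,1)$. Assume that*
$$\|a_0-P_{\mathcal M}x\|\le\lambda\|x_0-x\|\quad\text{whenever }\varrho_{\mathcal M}(x)\ge r. \tag{7}$$
*Then $\mathcal M\in sc(p_0,R)$ with $p_0=(x_0-a_0)/r$ and $R=\frac{\lambda r}{1-\lambda}$.*

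**Proof.** Put $z=a_0-Rp_0$ and $f=f_{\mathcal M}(z)$. It suffices to show that $f\le R$. Suppose that $f>R$. Take $a\in F_{\mathcal M}z$, and put $p=(a-z)/f$ and $x=a+rp$. Since $a$ is a supporting element for $p$, (1) gives $P_{\mathcal M}x=a$ and $\varrho_{\mathcal M}(x)=r$.

As $\lambda(R+r)=R$, we have
$$a_0-a=Rp_0-fp,\qquad \lambda(x_0-x)=Rp_0-gp,$$
where $g=\lambda(f+r)=\lambda f+(1-\lambda)R$ satisfies $R<g<f$. Consequently,
$$\|a_0-a\|^2-\lambda^2\|x_0-x\|^2=(f-g)\big(f+g-2R(p_0,p)\big)>0,$$
which contradicts (7). $\square$

For the farthest points it is enough to combine (2) with the fact that a farthest point is at least as far away as $a_0$.

**Theorem 2.3.** *Let $\mathcal M\subset\mathbb R^n$ be a convex compact set with $\mathcal M\in sc(p_0,R)$, and let $f_0\ge r>R$. Put $a_0=\mathcal M(p_0)$ and $x_0=a_0-f_0p_0$. Then for every $x\in\mathbb R^n$ and every $a\in F_{\mathcal M}x$,*
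$$\|a_0-a\|\le\frac{2R}{r-R}\,\|x_0-x\|. \tag{8}$$
*In particular, $F_{\mathcal M}x_0=\{a_0\}$.*

**Proof.** Put $u=a_0-a$. Squaring the inequality $\|x-a_0+u\|\ge\|x-a_0\|$ gives $(x-a_0,u)\ge-\frac12\|u\|^2$. By (2), $(a_0-x_0,u)\ge\frac r{2R}\|u\|^2$. Adding these inequalities, we get
$$\|x-x_0\|\,\|u\|\ge(x-x_0,u)\ge\frac{r-R}{2R}\|u\|^2,$$
which proves (8). For the last assertion take $x=x_0$. $\square$

In [6, Theorem 2.3] one starts with $a_0=F_{\mathcal M}x_0$ and $p_0=(a_0-x_0)/\|a_0-x_0\|$. The assumptions are $\mathcal M\in sc(p_0,R)$, $\|a_0-x_0\|\ge r>2R$ and $f_{\mathcal M}(x)\ge r$, and the constant obtained is $\frac{2R}{r-2R}$. Here $a_0$ is a supporting element for $p_0$, so $a_0=\mathcal M(p_0)$. That result therefore follows from (8) with $f_0=\|a_0-x_0\|$.

## 3. Some examples with segments

We show that in dimension $n\ge2$ the constants in (3) and (8) cannot be decreased for any admissible $R$ and $r$. The idea of using a short chord of the supporting ball comes from the example for supporting elements in [6, Section 1].

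Let $e_1,e_2$ be orthonormal vectors and $\varphi\in(0,\pi/2)$. Put
$$a_0=R\sin\varphi\,e_1,\qquad a=-a_0,\qquad p_0=\sin\varphi\,e_1+\cos\varphi\,e_2,$$
and let $\mathcal M$ be the segment $[a,a_0]$. Both endpoints lie at distance $R$ from $a_0-Rp_0=-R\cos\varphi\,e_2$. Hence $\mathcal M\in sc(p_0,R)$ and $\mathcal M(p_0)=a_0$. Note that $\|a_0-a\|=2R\sin\varphi$.

**Example 3.1.** Let $r>0$, $x_0=a_0+rp_0$ and $x=a+re_2$. Then $P_{\mathcal M}x=a$, $\varrho_0=\varrho=r$ and
$$x_0-x=(2R+r)\sin\varphi\,e_1-r(1-\cos\varphi)\,e_2.$$
Thus $\|a_0-a\|/\|x_0-x\|\to\frac{2R}{2R+r}$ as $\varphi\to+0$.

**Example 3.2.** Let $r>R$, $x_0=a_0-rp_0$ and $x=-re_2$. Then $a\in F_{\mathcal M}x$, $f_{\mathcal M}(x)>r$ and
$$x_0-x=-(r-R)\sin\varphi\,e_1+r(1-\cos\varphi)\,e_2.$$
Thus $\|a_0-a\|/\|x_0-x\|\to\frac{2R}{r-R}$ as $\varphi\to+0$. So the constant in (8) remains optimal under the additional restriction $f_{\mathcal M}(x)\ge r$.
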